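\documentclass[11pt,oneside]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}  \newtheorem{thm}{Theorem}
\theoremstyle{plain}  \newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark} \newtheorem{rmk}[thm]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\E}{\operatorname{\mathbf{E}}}
\newcommand{\Prob}{\operatorname{\mathbf{P}}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\wh}{\widehat{w}}
\newcommand{\ws}{w^{\ast}}
\newcommand{\Rp}{R_{\varphi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\textbf{A short proof of the risk bound for margin pursuit}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Holland's margin pursuit trains a linear classifier by gradient descent on a convex loss that pulls the margins toward a chosen level. Its main guarantee is a high-probability excess risk bound that allows unbounded inputs. We give a short, self-contained proof. One integral over the parameter set takes the place of both the vector tail bound and the covering argument, and the optimization and calibration steps take a few lines each. The bound holds at every sample size and does not involve the diameter of the parameter set. We also show that the original statement omits an approximation term, which vanishes for a well-specified model but cannot be dropped in general.
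\end{abstract}

\section{Introduction}\label{sec:intro}

A guarantee for a learning algorithm has to account for two sources of error: the sample is finite, and so is the number of iterations. For batch gradient descent the two are entangled. Every step reuses the same data, so the points at which the gradient must be estimated depend on the sample used to estimate it.

We study this question for \textit{margin pursuit}, a method for binary classification introduced by Holland \cite{holland}. The main result there (Theorem 11; numbering follows the arXiv version) assumes a strongly convex surrogate risk and sub-Gaussian loss gradients. It bounds the excess classification risk after $T$ steps on $n$ observations in $\RR^d$ through two terms, one geometric in $T$ and one of order $d\log(n/\delta)/n$. The aim of this note is to prove that result with as little machinery as possible.

\paragraph{Our contributions}
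The main observation is that the gradient error only needs to be controlled \textit{on average} over the parameter set. If the error is large at one point, then it is large on a shrunken copy of the whole set, and the volume of that copy is known exactly.
\begin{itemize}
\item We prove the bound using only calculus, Fubini's theorem, and the inequalities of Markov and Jensen. There is no net, over either parameters or directions, and no result is imported from \cite{holland} or elsewhere.
\item We keep the original contraction rate, range of step sizes and confidence level, and make the unspecified constant explicit. The proof yields a sharper bound, with the operator norm of $\E xx^{T}$ in place of its trace.
\item We show that the theorem, read literally, is false. It needs the iterates to lie in the parameter set, and it needs either a well-specified model or an approximation term. The original proof uses the first condition tacitly and overlooks the second. Section \ref{sec:examples} gives a counterexample for each.
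\end{itemize}

\section{Algorithm introduction}

We first describe the existing arguments and what we take from them, and then recall the procedure.

\subsection{Related work}\label{sec:related}

The closest earlier work is the proof in \cite{holland}, which follows the plan of Holland and Ikeda \cite{hollandikeda}. We know of no other proof of this theorem. It combines four tools:
\begin{enumerate}
\item the calibration theory of Bartlett et al.\ \cite{bjm};
\item a contraction theorem for smooth, strongly convex functions;
\item a tail bound for the norm of a sub-Gaussian sample mean;
\item a covering number estimate, used with a three-term decomposition of the gradient error and a union bound over the cover.
\end{enumerate}
The last two steps need repair. The tail bound (Lemma 15 there) applies an estimate for a fixed direction to a direction chosen from the data, and its conclusion fails for standard Gaussian vectors in high dimension. The covering number depends on the diameter of the parameter set, which is then left out of the final bound.

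General results on uniform convergence of gradients offer other routes to the statistical step. Mei et al.\ \cite{mbm} and, more compactly, Wang \cite{wang} use nets over both parameters and directions. Wang's result assumes sub-Gaussian inputs, a fixed radius, and $n$ at least a multiple of $d$. Foster et al.\ \cite{fss} obtain dimension-free bounds for bounded inputs by symmetrization and vector contraction.

We keep Holland's outline of gradient accuracy, contraction and calibration, as well as his use of a first-moment bound for the empirical Lipschitz constant. The devices that shorten the argument are also known. Writing $\exp(\|\cdot\|^{2}/2)$ as a Gaussian average is the method of Hsu et al.\ \cite{hkz}. Integrating an exponential moment over the parameters before applying Markov's inequality is the first step of PAC-Bayesian analysis \cite{catoni}, and recovering uniform control from such an integral goes back at least to Garsia et al.\ \cite{grr}. The shrunken copy comes from the analysis of universal portfolios by Blum and Kalai \cite{blumkalai}; see also \cite{hak}. The averaged Hessian is a textbook device \cite{polyak}, and Lemma \ref{lem:calibration} is the argument of \cite{zhang,bjm} reduced to the case at hand. Our part is to combine these, and to note that the assumptions already bound the diameter.

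\subsection{Margin pursuit}\label{sec:algorithm}

Let $B := 2\sqrt{2}/3$. Set $\psi(u) := u-u^{3}/6$ for $|u|\leq\sqrt{2}$ and $\psi(u) := B\operatorname{sign}(u)$ otherwise, and let $\rho(u) := \int_{0}^{u}\psi$. Given a margin level $\gamma>0$ and any scale $s>0$, the loss at margin $u$ is $\varphi(u) := s^{2}\rho((\gamma-u)/s)$. It is non-negative and twice continuously differentiable, with
\begin{align}\label{eqn:loss}
|\varphi'|\leq sB, \qquad 0\leq\varphi''\leq 1, \qquad \varphi'(0)<0.
\end{align}
For an example $(x,y)\in\RR^{d}\times\{-1,1\}$, the gradient of $w\mapsto\varphi(y\ip{w}{x})$ is $s\,b(w)$, where
\begin{align*}
b(w) := -\psi\left(\frac{\gamma-y\ip{w}{x}}{s}\right)yx.
\end{align*}
Write $b_{i}(w)$ for the same vector at the $i$th of $n$ independent copies $(x_{i},y_{i})$ of $(x,y)$. Let $\Pi$ be the Euclidean projection onto the parameter set $\WW$. Starting from $\wh_{(0)}\in\WW$, the iteration is
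\begin{align}\label{eqn:update}
\wh_{(t+1)} = \Pi\left(\wh_{(t)}-\alpha\,\widehat{g}(\wh_{(t)})\right), \qquad \widehat{g}(w) := \frac{s}{n}\sum_{i=1}^{n}b_{i}(w).
\end{align}

\begin{rmk}[Role of the projection]\label{rmk:projection}
Algorithm 1 of \cite{holland} is (\ref{eqn:update}) without $\Pi$. Its analysis evaluates at the iterates estimates that hold only on $\WW$, so it presupposes that they lie in $\WW$. This premise is spelled out in \cite{hollandikeda}. Whenever it holds, $\Pi$ does nothing and the two sequences coincide. Results for (\ref{eqn:update}) therefore cover the original algorithm under its own premise, and the projected algorithm unconditionally.
\end{rmk}

\section{Theoretical analysis}\label{sec:theory}

\paragraph{Notation}
The classifier $w$ predicts $+1$ if $\ip{w}{x}>0$ and $-1$ otherwise. Its error probability is $R(w)$, and its surrogate risk is $\Rp(w) := \E\varphi(y\ip{w}{x})$. Their infima over $\WW$ are $R^{\ast}$ and $\Rp^{\ast}$. Matrix norms are operator norms. Put
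\begin{align*}
v_{X} := \E\|x\|^{2} = \E\|xx^{T}\| < \infty, \qquad \lambda := \|\E xx^{T}\|,
\end{align*}
so that $\lambda\leq v_{X}\leq d\lambda$. By (\ref{eqn:loss}) and dominated convergence, $\Rp$ is twice continuously differentiable, with gradient $g(w) := s\E b(w)$ and Hessian $0\preceq\Rp''\preceq\lambda I$. Proofs of the results below are in appendix \ref{sec:appendix}.

\paragraph{Classification-calibrated loss}
For $\eta,u\in[0,1]$ and $a\in\RR$, define
\begin{align*}
C_{\eta}(a) := \eta\varphi(a)+(1-\eta)\varphi(-a), \qquad H(\eta) := \inf_{a}C_{\eta}(a), \qquad \Psi(u) := \varphi(0)-H\left(\frac{1+u}{2}\right).
\end{align*}
This $\Psi$ is the transform $\Psi_{s,\gamma}$ of \cite{holland}. We extend its inverse to all $a\geq0$ by $\Psi^{-1}(a) := \sup\{u\in[0,1]:\Psi(u)\leq a\}$. With $\eta(x) := \Prob\{y=1\mid x\}$, the approximation error of the model is
\begin{align*}
\mathcal{A} := \Rp^{\ast}-\E H(\eta(x)) \geq 0.
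\end{align*}
We call the model \textit{well-specified} if $\mathcal{A}=0$, that is, if no measurable scoring rule has surrogate risk below $\Rp^{\ast}$.

\begin{lem}\label{lem:calibration}
The function $\Psi$ is convex and strictly increasing, with $\Psi(0)=0$. For every $w\in\WW$,
\begin{align*}
\Psi(R(w)-R^{\ast}) \leq \Rp(w)-\Rp^{\ast}+\mathcal{A}.
\end{align*}
\end{lem}

\paragraph{Assumptions and risk bounds}
We work under the assumptions of \cite{holland}, where convexity of $\WW$ is implicit in A2.
\begin{itemize}
\item[A0.] The set $\WW\subset\RR^{d}$ is compact and convex. Its diameter is denoted by $\Delta$.
\item[A1.] Some $\ws\in\WW$ satisfies $g(\ws)=0$.
\item[A2.] On $\WW$, the function $\Rp$ is strongly convex with modulus $\kappa>0$.
\item[A3.] There is a constant $c_{0}$ such that for all $w\in\WW$ and $u\in\RR^{d}$,
\begin{align*}
\E\exp\ip{u}{b(w)-\E b(w)} \leq \exp\left(c_{0}\var\ip{u}{b(w)}\right).
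\end{align*}
\end{itemize}
We take $c_{0}\geq1/2$. Letting $u\to0$ shows that this is automatic unless all the variances vanish.

\begin{thm}\label{thm:main}
Assume A0--A3, and let $0<\alpha\leq2/(\kappa+v_{X})$ and $0<\delta<1/2$. Put $c := 9c_{0}$, $\beta := 2\kappa v_{X}/(\kappa+v_{X})$, and
\begin{gather*}
\Lambda := d\log\frac{3\sqrt{n}}{2\delta}+\log\frac{1}{\delta}, \qquad \varepsilon^{\ast} := \sqrt{c\,\rho'(\sqrt{2})^{2}\,\E\|xx^{T}\|\,\Lambda},\\
\mathcal{E}_{T} := (1-\alpha\beta)^{T}v_{X}\|\wh_{(0)}-\ws\|^{2}+\frac{4v_{X}}{\beta^{2}n}\left((1+\delta)v_{X}+2s\,\varepsilon^{\ast}\right)^{2}.
\end{gather*}
With probability at least $1-2\delta$, the iterates (\ref{eqn:update}) satisfy, for all $T\geq0$ simultaneously,
\begin{align}\label{eqn:main}
\Rp(\wh_{(T)})-\Rp^{\ast} \leq \mathcal{E}_{T} \qquad\text{and}\qquad R(\wh_{(T)})-R^{\ast} \leq \Psi^{-1}(\mathcal{E}_{T}+\mathcal{A}).
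\end{align}
\end{thm}

\begin{rmk}[Comparison with the original statement]
Theorem 11 of \cite{holland} asserts that $R(\wh_{(T)})-R^{\ast}\leq\Psi^{-1}(\mathcal{E}_{T})$ for a constant $c>0$, with the step size condition given in the proof. This is (\ref{eqn:main}) for a well-specified model. The original proof starts from the inequality of Lemma \ref{lem:calibration} without $\mathcal{A}$. For any distribution under which that inequality is true, well-specified or not, the first half of (\ref{eqn:main}) gives the original conclusion.
\end{rmk}

\begin{rmk}[A sharper form]
What we actually prove is
\begin{align}\label{eqn:sharp}
\Rp(\wh_{(T)})-\Rp^{\ast} \leq \lambda(1-\alpha\kappa)^{2T}\|\wh_{(0)}-\ws\|^{2}+\frac{36\,c_{0}s^{2}B^{2}\lambda^{2}\Lambda}{\kappa^{2}n}.
\end{align}
Hence one may take $c=c_{0}$ as soon as $v_{X}\geq3\lambda$. For isotropic inputs $\lambda=v_{X}/d$, and the last term is smaller than its counterpart in $\mathcal{E}_{T}$ by a factor of at least $d^{2}$.
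\end{rmk}

\begin{rmk}[Scaling in A3]\label{rmk:scaling}
We have stated A3 as the original proof uses it. The list of assumptions in \cite{holland} omits the division by $s$ inside $\psi$. Theorem \ref{thm:main} holds under that version too, with $c=18\max\{1,s^{-2}\}\,c_{0}$.
\end{rmk}

\section{Counterexamples}\label{sec:examples}

The following examples show that neither qualification of the original statement can be omitted. In both, $d=s=1$ and $\delta=1/8$, assumptions A0--A3 hold, the algorithm is run without projection, and $c$ is an arbitrary fixed constant.

\paragraph{A misspecified model}
Convex surrogates are known to miss the best linear classifier in general \cite{bendavid}. Here is an instance for the present loss. Let $(x,y)$ be $(1,1)$ with probability $2/3$ and $(3,-1)$ with probability $1/3$. Take $\gamma=1/4$, $\WW=[-1/4,1/4]$ and $\alpha=1/9$, and write $z=yx$.

On $\WW$ we have $|\gamma-wz|\leq1$, so A2 holds with $\kappa=v_{X}/2=11/6$. The derivative $g(w)=\psi(1/4+3w)-\frac{2}{3}\psi(1/4-w)$ is negative at $-1/4$ and positive at $0$, so A1 holds with $\ws<0$. The variable $b(w)$ takes two values at some distance $D$ and has variance $2D^{2}/9$. Hoeffding's lemma bounds its centered moment generating function by $\exp(u^{2}D^{2}/8)$, so A3 holds with $c_{0}=9/16$. Since $0\leq\psi(u)/u\leq1$ and $\alpha z^{2}\leq1$, each update is a convex combination of the current point and the points $\gamma/z_{i}\in\WW$. The iterates therefore stay in $\WW$.

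Now $R(w)=2/3$ for $w\leq0$, while $R^{\ast}=1/3$. For large $n$ and $T$ we have $\mathcal{E}_{T}<\Rp(0)-\Rp^{\ast}$, and the first half of (\ref{eqn:main}) forces $\wh_{(T)}<0$ with probability at least $3/4$. The excess classification risk is then $1/3$, although $\Psi^{-1}(\mathcal{E}_{T})\to0$.

\paragraph{Iterates outside the parameter set}
Let $x=y=1$, $\gamma=\alpha=1$ and $\WW=[0,2]$. Then $\ws=1$, $\kappa=1/2$ and $\mathcal{A}=R^{\ast}=0$. Every step has length at most $B<1$, so starting at $\wh_{(0)}=-T$ gives $R(\wh_{(T)})=1$. Yet $\mathcal{E}_{T}=3^{-T}(T+1)^{2}+O(n^{-1}\log n)$ tends to zero as $n,T\to\infty$.

\section{Concluding remarks}

The risk bound for margin pursuit follows from one exponential moment, averaged over the parameter set, and a linear recursion. The proof of Theorem \ref{thm:main} uses only the properties (\ref{eqn:loss}), so it applies to any non-negative, twice continuously differentiable loss that shares them. The logistic loss is one example.

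\appendix

\section{Technical appendix}\label{sec:appendix}

\subsection{Preliminaries}

The only concentration result we need is the following.

\begin{lem}[From an average to a supremum]\label{lem:average}
Let $\WW$ satisfy A0, and let $\xi:\WW\to\RR^{d}$ be a random map which is Lipschitz with a random constant $L$. Suppose that for some $\sigma>0$ we have $\E e^{\ip{u}{\xi(w)}}\leq e^{\sigma^{2}\|u\|^{2}/4}$ for all $w\in\WW$ and $u\in\RR^{d}$. Then for any $\theta\in(0,1]$, with probability at least $1-2\delta$,
\begin{align*}
\sup_{w\in\WW}\|\xi(w)\| \leq \sigma\sqrt{2d\log(\sqrt{2}/\theta)+2\log(1/\delta)}+\frac{\theta\Delta\E L}{\delta}.
\end{align*}
\end{lem}

\begin{proof}
Let $\zeta$ be an independent standard Gaussian vector in $\RR^{d}$. For fixed $w$, integrating in the two possible orders gives
\begin{align*}
\E e^{\|\xi(w)\|^{2}/(2\sigma^{2})} = \E e^{\ip{\zeta}{\xi(w)}/\sigma} \leq \E e^{\|\zeta\|^{2}/4} = 2^{d/2}.
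\end{align*}
Let $\mu$ be the uniform probability measure on $\WW$, taken within its affine hull. By Fubini's theorem and Markov's inequality, with probability at least $1-2\delta$ we have both
\begin{align*}
\int_{\WW}e^{\|\xi\|^{2}/(2\sigma^{2})}\,d\mu \leq \frac{2^{d/2}}{\delta} \qquad\text{and}\qquad L\leq\frac{\E L}{\delta}.
\end{align*}
On this event, take any $w\in\WW$. The set $(1-\theta)w+\theta\WW$ lies in $\WW$ and has measure $\theta^{\dim\WW}\geq\theta^{d}$. It therefore contains a point $w'$ with $e^{\|\xi(w')\|^{2}/(2\sigma^{2})}\leq(\sqrt{2}/\theta)^{d}/\delta$. Since $\|w-w'\|\leq\theta\Delta$, we have $\|\xi(w)\|\leq\|\xi(w')\|+L\theta\Delta$, which gives the claim.
\end{proof}

\subsection{Proofs of results in the main text}

\begin{proof}[Proof of Lemma \ref{lem:calibration}]
The function $C_{\eta}$ is convex, with $C_{\eta}(0)=\varphi(0)$ and $C_{\eta}'(0)=(2\eta-1)\varphi'(0)$. So zero minimizes $C_{\eta}$ exactly when $\eta=1/2$, and thus $\Psi(0)=0<\Psi(u)$ for $u>0$. As a supremum of affine functions, $\Psi$ is convex, and hence strictly increasing. Since $H(\eta)=H(1-\eta)$, we also have $\Psi(|2\eta-1|)=\varphi(0)-H(\eta)$.

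Given $x$, write $\eta=\eta(x)$ and $h=\ip{w}{x}$, and let $r$ be the conditional error probability of $w$ minus $\min\{\eta,1-\eta\}$. Either $r=0$, or else $r=|2\eta-1|$ and $(2\eta-1)h\leq0$. In the second case the tangent to $C_{\eta}$ at zero gives $C_{\eta}(h)\geq\varphi(0)$. In both cases, then, $\Psi(r)\leq C_{\eta}(h)-H(\eta)$. As $R(w)-R^{\ast}\leq\E r$, Jensen's inequality yields
\[
\Psi(R(w)-R^{\ast}) \leq \E\Psi(r) \leq \Rp(w)-\E H(\eta(x)). \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We may assume that $\WW$ is not a single point, so that $0<\kappa\leq\lambda$. By convexity and A1, $\Rp^{\ast}=\Rp(\ws)$. Put
\begin{align*}
\xi := \widehat{g}-g, \qquad G := sB\sqrt{\lambda}, \qquad \sigma := 2G\sqrt{c_{0}/n}, \qquad \varepsilon := 3\sigma\sqrt{\Lambda},
\end{align*}
and note that $\sigma\geq G/\sqrt{n}$ and $\Lambda\geq d$. We first prove (\ref{eqn:sharp}), whose last term equals $\lambda\varepsilon^{2}/\kappa^{2}$.

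\smallskip
\noindent\textit{Size of the parameter set.} Since $|\psi|\leq B$,
\begin{align}\label{eqn:moment}
\E\ip{u}{s\,b(w)}^{2} \leq G^{2}\|u\|^{2},
\end{align}
and in particular $\|g(w)\|\leq G$. For $w\in\WW$, both $\kappa\|w-\ws\|^{2}$ and $\Rp(w)-\Rp^{\ast}$ are at most $\ip{g(w)}{w-\ws}$, by A1 and A2. Hence
\begin{align*}
\|w-\ws\|\leq G/\kappa \qquad\text{and}\qquad \Rp(w)-\Rp^{\ast}\leq G^{2}/\kappa.
\end{align*}
If $n<v_{X}/\kappa$, this already gives (\ref{eqn:sharp}), because $\lambda\varepsilon^{2}\geq\lambda dG^{2}/n\geq v_{X}G^{2}/n>\kappa G^{2}$. So assume $n\geq v_{X}/\kappa$. Then $v_{X}\Delta\leq2Gn$.

\smallskip
\noindent\textit{Statistical error.} Independence, A3 and (\ref{eqn:moment}) give
\begin{align}\label{eqn:mgf}
\E e^{\ip{u}{\xi(w)}} \leq e^{c_{0}G^{2}\|u\|^{2}/n} = e^{\sigma^{2}\|u\|^{2}/4}.
\end{align}
By (\ref{eqn:loss}), $\xi$ is Lipschitz with constant $L=v_{X}+n^{-1}\sum_{i}\|x_{i}\|^{2}$, whose mean is $2v_{X}$. Apply Lemma \ref{lem:average} with $\theta=\frac{1}{2}(\delta/\sqrt{n})^{3}$, for which $\sqrt{2}/\theta\leq(3\sqrt{n}/(2\delta))^{3}$. With probability at least $1-2\delta$,
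\begin{align*}
\sup_{w\in\WW}\|\xi(w)\| \leq \sigma\sqrt{6\Lambda}+\frac{2\delta^{2}G}{\sqrt{n}} \leq \sigma\sqrt{6\Lambda}+\frac{\sigma}{2} \leq \varepsilon.
\end{align*}
We work on this event from now on.

\smallskip
\noindent\textit{Optimization error.} Let $e_{t} := \wh_{(t)}-\ws$. By A1, $g(\wh_{(t)})=M_{t}e_{t}$ with $M_{t} := \int_{0}^{1}\Rp''(\ws+\tau e_{t})\,d\tau$. By A2, the eigenvalues of $M_{t}$ lie in $[\kappa,v_{X}]$.\footnote{If $\WW$ has empty interior, let $P$ be the orthogonal projection onto the span $V$ of $\WW-\ws$. Since $\Pi(\ws+u)=\Pi(\ws+Pu)$, we may replace $\xi$ by $P\xi$ and $M_{t}$ by $PM_{t}$. The latter is a symmetric operator on $V$ with eigenvalues in $[\kappa,v_{X}]$.} The step size condition says $\alpha v_{X}-1\leq1-\alpha\kappa$, so $\|I-\alpha M_{t}\|\leq1-\alpha\kappa$. Projection does not increase the distance to $\ws$, and therefore
\begin{align*}
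\|e_{t+1}\| \leq \|(I-\alpha M_{t})e_{t}-\alpha\,\xi(\wh_{(t)})\| \leq (1-\alpha\kappa)\|e_{t}\|+\alpha\varepsilon.
\end{align*}
By induction, $\|e_{T}\|\leq(1-\alpha\kappa)^{T}\|e_{0}\|+\varepsilon/\kappa$. Taylor's formula gives $\Rp(\wh_{(T)})-\Rp^{\ast}\leq\lambda\|e_{T}\|^{2}/2$, and (\ref{eqn:sharp}) follows from $(p+q)^{2}\leq2p^{2}+2q^{2}$.

\smallskip
\noindent\textit{Conclusion.} The step size condition gives $\kappa(2-\alpha\kappa)\geq\beta$, that is, $(1-\alpha\kappa)^{2}\leq1-\alpha\beta$. Also $\lambda\leq v_{X}$, $1/\kappa\leq2/\beta$ and $\varepsilon\leq2s\,\varepsilon^{\ast}/\sqrt{n}$. The right-hand side of (\ref{eqn:sharp}) is thus at most $\mathcal{E}_{T}$. This is the first half of (\ref{eqn:main}), and Lemma \ref{lem:calibration} gives the second.
\end{proof}

\begin{proof}[Proof of Remark \ref{rmk:scaling}]
Suppose A3 holds for $\widetilde{b}(w) := -\psi(\gamma-y\ip{w}{x})\,yx$ in place of $b(w)$. Let $m := \max\{1,1/s\}$, $X := \ip{u}{b(w)}$ and $Y := m\ip{u}{\widetilde{b}(w)}$. The function $\psi$ is odd, and is non-decreasing and concave on $[0,\infty)$, so $|X|\leq|Y|$. By assumption, and since $c_{0}\geq1/2$,
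\begin{align*}
\E\cosh Y \leq \cosh(\E Y)\,e^{c_{0}\var Y} \leq e^{c_{0}\E Y^{2}}.
\end{align*}
Jensen's inequality and the inequality of arithmetic and geometric means now give
\begin{align*}
\E e^{X-\E X} \leq \E e^{X}\,\E e^{-X} \leq (\E\cosh X)^{2} \leq (\E\cosh Y)^{2} \leq e^{2m^{2}c_{0}B^{2}\lambda\|u\|^{2}}.
\end{align*}
So (\ref{eqn:mgf}), the only step that uses A3, holds with $2m^{2}c_{0}$ in place of $c_{0}$.
\end{proof}

\end{document}
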